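\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{importedtheorem}{Imported Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\title{The Statistical Cost of Robust Kernel Tuning\\ Is Additive under Adaptive Sampling}
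\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to choose among $Q$ stationary kernels and interpolate a signal under adversarial noise. When every kernel has statistical dimension at most $s$, Meyer and Musco showed that roughly $s\log Q$ samples suffice. We prove that $\tilde O(s+\sqrt s\log Q)$ adaptively chosen samples suffice, which is at most $\tilde O(s+\log^2Q)$. The hidden factors are polylogarithmic in $s$, $\log Q$, and the inverse regularization parameter. The kernels are arbitrary and need no bandlimit. Up to the hidden factors, the bound is optimal for $Q\le2^{\sqrt s}$, whereas non-adaptive methods need $\Omega(s\log Q)$ samples. For spectral mixture kernels we obtain a bound that is linear in the number of components and additive in the cost of locating them. The main proof learns the additive relations among a signal's frequencies before learning the frequencies themselves, and uses those relations to rule out kernels cheaply.
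\end{abstract}

\section{Introduction}

Kernel ridge regression is a standard tool for interpolating time series, and its accuracy rests on the choice of kernel. That choice is usually made by searching a large family, using the same observations that are used for the fit. We ask how many extra observations the search requires when the noise is worst-case.

We use the active regression model of \cite{AKM}, which Meyer and Musco \cite{MM} extended to families of kernels. A stationary kernel is described by a probability density function (PDF) $\mu$ over frequencies, and $\mathrm{Energy}_\mu(y)$ is the squared norm of a signal $y$ in that kernel's function space. Write $\|x\|_T^2=\frac1T\int_0^T|x(t)|^2dt$.

\begin{problem}\label{prob}
A signal $y$ and an arbitrary square-integrable noise function $z$ are fixed on $[0,T]$. We are given a set $\cU$ of PDFs and a parameter $\eps>0$. Using the values of $y+z$ at as few times as possible, select a kernel from $\cU$ and a function $\tilde y$ in its space with
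\begin{equation}\label{eq:goal}
\|\tilde y-y\|_T^2\le C\Big(\|z\|_T^2+\eps\inf_{\mu\in\cU}\mathrm{Energy}_\mu(y)\Big).
\end{equation}
\end{problem}

For one kernel, the cost of Problem~\ref{prob} is governed by its statistical dimension $s$ \cite{AKM}. For $Q$ kernels of dimension at most $s$, the main theorem of \cite{MM} uses $O(s\log(sQ/\delta))$ samples to approximate the best ridge objective within a factor $9+8/\delta$, with probability $1-\delta$. The factor $\log Q$ matters because a grid of hyperparameters has exponential size.

There are only about $s$ coefficients and $\log Q$ bits to learn, so one might hope to pay their sum instead of their product. The obstacle is that a signal can keep its energy on a $1/s$ fraction of the interval, where few samples will land. If that fraction is a single short pulse, an adaptive method can find the pulse and then sample inside it. In general it may be a scattered set whose position depends on the unknown kernel, and deciding where to sample looks as hard as tuning. We show that adaptivity nevertheless helps for \emph{every} large family of stationary kernels.

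\subsection{Prior work}

The sampling schemes of \cite{AKM,MM,EMM} are non-adaptive: they fix all sample times before seeing any value. We know of no earlier improvement on the product $s\log Q$ for general kernel families.

Work on sparse Fourier transforms replaces the family by a sparsity $k$ and a bandlimit $F$. Following \cite{CKPS}, Cai, Chen, Shao and Wang \cite{CCSW} recently obtained $k\,\mathrm{polylog}(kFT)$ samples for continuous signals at constant accuracy, along with a related result for unknown bands. Methods that use only sparsity must pay for the location of each frequency. For discrete signals of length $N$, even adaptive ones need $\Omega(k\log(N/k)/\log\log N)$ samples \cite{HIKP}. Since $Q$ well-separated kernels can force $FT\ge Q$, this route leads back to $s\log Q$.

In model-based compressed sensing, $O(s+\log Q)$ \emph{Gaussian} measurements recover a signal from any of $Q$ supports of size $s$ \cite{BCDH}. For time samples, the closest work is by Cevher, Kapralov, Scarlett and Zandieh \cite{CKSZ}. They consider discrete spectra made of $k_0$ blocks of width $k_1$. At constant signal-to-noise ratio they use $O(k_0k_1+k_0\log(1+k_0)\log N)$ adaptive samples, up to $\log\log N$ factors, and they prove that adaptivity is necessary. Our spectral mixture bound and our non-adaptive lower bound build on their ideas. Our main theorem has no block structure to exploit and needs a different argument.

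\subsection{Contributions}

\begin{itemize}
\item For any $Q$ kernels of statistical dimension at most $s$, we solve Problem~\ref{prob} with $\tilde O(s+\sqrt s\log Q)$ samples (Theorem~\ref{thm:main}). Tuning over $2^{\sqrt s}$ arbitrary kernels thus costs $\tilde O(s)$ samples, where \cite{MM} uses about $s^{3/2}$.
\item We show that $\Omega(s+\log Q)$ samples are necessary in general, and $\Omega(s\log Q)$ without adaptivity (Theorem~\ref{thm:lower}). No choice of sampling distribution or estimator can therefore give our bound non-adaptively.
\item For spectral mixtures of $q$ Gaussians with means in $[-W,W]$ and widths in $[m,M]$, we reduce the bound $\tilde O(q^2MT\log\frac Wm)$ of \cite{MM} to $\tilde O(q(1+MT)+q\log(1+\frac WM))$ (Corollary~\ref{cor:sm}). The hidden factors depend on neither $W$ nor $m$.
\end{itemize}

Our approximation factor does not depend on $\delta$. This answers, for kernel families, a question raised in \cite{MM}, although that part needs only standard confidence boosting. The factor is a large constant that we have not optimized. We also pay powers of $\log(1/\eps)$ that the theorem of \cite{MM} does not, so that theorem remains preferable for small $Q$. We count samples only and make no claim about running time.

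\section{Preliminaries}

Let $\e(x)=e^{2\pi ix}$ and $\TT=\mathbb R/\ZZ$, and let $|x|_\TT$ be the distance from $x$ to the nearest integer. For $r\in L_2(\TT)$, we write $\|r\|$ for its norm and $\hat r(\xi)$ for its Fourier coefficients. The projection onto frequencies in $\Lambda\subset\ZZ$ is $\Pi_\Lambda$. The symbol $\log$ has base two.

\subsection{Shift Invariant Kernels}

For a PDF $\mu$, define
\[
\|g\|_\mu^2=\int|g(\xi)|^2\mu(\xi)\,d\xi,\qquad[\cF_\mu^*g](t)=\int g(\xi)\e(\xi t)\mu(\xi)\,d\xi .
\]
Then $\mathrm{Energy}_\mu(y)$ is the infimum of $\|g\|_\mu^2$ over all $g$ with $\cF_\mu^*g=y$. With $\bar y=y+z$, the ridge objective is
\[
\cL(\mu,g)=\|\cF_\mu^*g-\bar y\|_T^2+\eps\|g\|_\mu^2,\qquad\OPT=\inf_{\mu\in\cU,\,g}\cL(\mu,g).
\]
As in \cite{MM}, it is enough to achieve $\cL(\tilde\mu,\tilde g)\le C\cdot\OPT$. Indeed, $\OPT\le\|z\|_T^2+\eps\inf_\mu\mathrm{Energy}_\mu(y)$, so $\tilde y=\cF_{\tilde\mu}^*\tilde g$ then satisfies \eqref{eq:goal} with constant $2C+2$.

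We allow densities of total mass at most one. Larger masses are handled by dividing $\mu$ and $\eps$ by a common factor, which leaves the problem unchanged. We rescale time so that $T=1$, take $\eps\le1$, and set
\[
K=\lceil\log(1/\eps)\rceil+2 .
\]

\subsection{Statistical Dimension and Covers}

Let $\cK_\mu=\cF_\mu^*\cF_\mu$ be the kernel operator on $L_2[0,1]$. Its trace is the mass of $\mu$. The statistical dimension is $s_{\mu,\eps}=\tr(\cK_\mu(\cK_\mu+\eps I)^{-1})$, which is at most $1/\eps$.

Call $H\subset\ZZ$ a \emph{cover} of $\mu$ if $\mu$ gives mass at most $\eps$ to every cell $[n,n+1)$ with $n\notin H$. Appendix~\ref{app:reduction} proves the following.

\begin{claim}\label{clm:cover}
Every $\mu$ has a cover of size at most $9s_{\mu,\eps}$.
\end{claim}

\subsection{Spectral Mixture Kernels}

A $q$-component Gaussian mixture has density $\sum_{j\le q}w_j\mathcal N(c_j,\sigma_j^2)$. We call $\sigma_j$ the width of a component; \cite{MM} call it the lengthscale. A real-valued spectral mixture kernel is the symmetric case, with at most twice as many components.

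\section{Technical Overview}

We reduce tuning to a periodic problem with constant signal-to-noise ratio. Fix $\eta=10^{-12}$.

\begin{definition}
A \emph{model} $\cM$ is a finite family of finite subsets of $\ZZ$. Let $\dist(r,\cM)=\min_{\Lambda\in\cM}\|r-\Pi_\Lambda r\|$, and let $\cM^{(2)}=\{\Lambda\cup\Lambda':\Lambda,\Lambda'\in\cM\}$.

A \emph{weak learner} for $\cM$ with cost $m(\beta)$ takes $\beta\in(0,\frac12]$ and makes at most $m(\beta)$ queries to a function $r\in L_2(\TT)$. If $\|r\|\le1$ and $\dist(r,\cM)\le\eta$, then with probability at least $1-\beta$ it returns $g$ with $\|g-r\|\le1/5$.
\end{definition}

For $H\subset\ZZ$ and $\lambda\in(0,1]$, let $H^\lambda$ be the set of integers within distance $4K+1$ of $\lambda H$.

\begin{claim}\label{clm:reduction}
Let $\cH$ be a finite collection containing a cover of every $\mu\in\cU$, and let $\cM_\lambda=\{H^\lambda:H\in\cH\}$. Suppose that for every $\lambda\in(0,1]$ the members of $\cM_\lambda$ have size at most $d$, and $\cM_\lambda^{(2)}$ has a weak learner of cost $m(\beta)$. Then, for some $L=O(K+\log d)$,
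\[
O\Big(K\big(d\log K+L\cdot m(\tfrac1{60KL})\big)\log\tfrac2\delta\Big)
\]
samples suffice to find $\tilde\mu\in\cU$ and $\tilde g$ with $\cL(\tilde\mu,\tilde g)\le C\cdot\OPT$, with probability $1-\delta$. Here $C$ is an absolute constant.
\end{claim}

Appendix~\ref{app:reduction} proves this by multiplying $\bar y$ by smooth windows and repeatedly halving the residual. The main task is then to build a weak learner for $Q$ arbitrary sets of size $d$. We do so in three steps.

\begin{enumerate}
\item \emph{Learning relations.} Restricting $r$ to a random progression $b+na$ sends frequency $\xi$ to $\xi a\in\TT$, as in sparse Fourier algorithms \cite{GGIMS,HIKP}. With $\tilde O(d)$ queries we learn every large coefficient and a few leading digits of its $\xi a$. Identifying $\xi$ could take $\log Q$ more digits. The leading digits already reveal all relations $\xi_1+\xi_2=\xi_3+\xi_4$.

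\item \emph{Splitting the spectrum.} Frequencies that lie in few relations form a function with a small fourth moment, by the usual link between $L_4$ norms and additive energy \cite{TV}. Such a function cannot hide from $O(\sqrt d)$ uniform samples. The remaining frequencies form a \emph{core}. Each core phase can be computed from other core phases in many ways, as in self-correction \cite{BLR}. The corresponding averages of phases can be measured with $\tilde O(\sqrt d)$ queries.

\item \emph{Eliminating candidates.} We run a halving algorithm \cite{Lit}. If the surviving candidates disagree about one of these averages, measuring it removes a constant fraction of them. The key lemma says that otherwise they mostly agree on the core frequencies themselves. In that case we know where the core's energy lies, and one batch of $\tilde O(\sqrt d)$ queries tests half of the candidates at once.
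\end{enumerate}

Algorithm~\ref{alg} summarizes the method. Its terms and thresholds are defined in Appendix~\ref{app:main}.

\begin{algorithm}[h]
\caption{Weak Learning for an Arbitrary Model}\label{alg}
\textbf{input}: a model $\cM$ and query access to $r$. \quad\textbf{output}: an approximation to $r$.
\begin{algorithmic}[1]
\STATE Learn the large coefficients of $r$ and the relations among their frequencies.
\STATE Let $\cV$ contain the admissible $\Lambda\in\cM$. Each one defines a function $g_\Lambda$.
\FOR{$O(\log Q)$ rounds}
\STATE Compute the core of the coefficients that almost all of $\cV$ accounts for.
\IF{the predictions of $\cV$ for some cheap test have large variance}
\STATE Measure that test and delete the candidates it refutes.
\ELSE
\STATE Sample from a common envelope and test $g_\Lambda\approx r$ for at least half of $\cV$.
\STATE If at least half of those pass, return a random passing $g_\Lambda$. Otherwise delete those that fail.
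\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Adaptive Sampling with Finitely Many PDFs}

We now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\cU$ be any set of $Q\ge2$ PDFs with statistical dimensions at most $s$, where $s\ge1$. An adaptive algorithm observes $y+z$ at
\[
O\Big(\big(s+\sqrt s\log Q\big)\cdot K^3\log(sK\log Q)\cdot\log\tfrac2\delta\Big)
\]
times and returns $\tilde\mu\in\cU$ and $\tilde g$ such that, with probability $1-\delta$,
\[
\|\cF_{\tilde\mu}^*\tilde g-(y+z)\|_T^2+\eps\|\tilde g\|_{\tilde\mu}^2\le C\min_{\mu\in\cU}\min_{g}\Big[\|\cF_\mu^*g-(y+z)\|_T^2+\eps\|g\|_\mu^2\Big].
\]
\end{theorem}

The algorithm needs no estimate of the signal or noise level. It rests on the next result, proven in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:weak}
Every model with at most $Q$ members, each of size at most $d$, has a weak learner of cost
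$O\big((d+\sqrt d\log Q)\log\frac{d\log Q}\beta\big)$. Here $Q\ge2$ and $d\ge1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $s\le1/\eps$. Take one cover for each PDF from Claim~\ref{clm:cover}. The sets $H^\lambda$ have size at most $d=O(sK)$, so $L=O(K)$ in Claim~\ref{clm:reduction}. Each $\cM_\lambda^{(2)}$ has at most $Q^2$ members of size at most $2d$. Substitute the cost from Theorem~\ref{thm:weak} into Claim~\ref{clm:reduction}.
\end{proof}

The following lower bounds are proven in Appendix~\ref{app:lower}. They hold even if $\tilde y$ may be any function.

\begin{theorem}\label{thm:lower}
For every $C\ge1$ there is $c>0$ such that the following holds for all $s\ge100C$ and $Q\ge2$, with $\eps=1/s$. There are $Q$ bounded PDFs of statistical dimension at most $s$ for which achieving \eqref{eq:goal} with probability $0.9$ on every input requires $c(s+\log Q)$ samples. A non-adaptive algorithm requires $cs\log Q$ samples.
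\end{theorem}

On these instances $K=O(\log s)$. Theorem~\ref{thm:main} is therefore optimal up to $\mathrm{polylog}(s)$ factors when $\log Q\le\sqrt s$. At $\log Q=\sqrt s$ it beats every non-adaptive method by a factor $\sqrt s/\mathrm{polylog}(s)$.

\section{Adaptive Sampling for Spectral Mixture Hyperparameters}

When the spectrum consists of a few bands, the factor $\sqrt d$ can be removed. Appendix~\ref{app:sm} proves this by combining the energy-based sampling idea of \cite{CKSZ} with a robust estimator of a vector mean.

\begin{theorem}\label{thm:block}
Fix $N$ disjoint blocks of $B$ consecutive integers. The model formed by all unions of at most $q$ blocks has a weak learner of cost $O\big(qB\log\frac B\beta+q\log\frac N\beta\big)$.
\end{theorem}

\begin{corollary}\label{cor:sm}
Let $\cU$ contain all $q$-component Gaussian mixtures with means in $[-W,W]$, widths in $(0,M]$ and weights in $[0,1]$. With probability $1-\delta$, we can find $\tilde\mu\in\cU$ and $\tilde g$ with $\cL(\tilde\mu,\tilde g)\le C\cdot\OPT$ from
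\[
\tilde O\Big(\big(q(1+MT)+q\log(1+W/M)\big)\log\tfrac2\delta\Big)
\]
samples. The hidden factor is polylogarithmic in $q(1+MT)/\eps$.
\end{corollary}

\begin{proof}
Rescaling time multiplies the means and widths by $T$. Divide the densities and $\eps$ by $q$, so that $K=O(\log(2q/\eps))$. Let $R=MT\sqrt{2\ln(2q/\eps)}$. The normalized mixture has mass at most $\eps/q$ outside the intervals $[c_jT-R,c_jT+R]$. The cells meeting these intervals therefore form a cover $H$, and only finitely many such covers arise.

Put $B=\lceil2R\rceil+8K+5$. Each $H^\lambda$ lies in $q$ runs of at most $B$ integers. Hence it lies in $2q$ of the blocks $[iB,(i+1)B)$ with $|i|\le WT/B+2$. As $B\ge MT$, there are $N=O(1+W/M)$ such blocks. Apply Claim~\ref{clm:reduction} with $d=qB$, using Theorem~\ref{thm:block} for unions of $4q$ blocks.
\end{proof}

\section{Conclusion}

The multiplicative $\log Q$ cost of robust kernel tuning comes from fixing the sample times in advance. With adaptive sampling, the cost is $\tilde O(s+\log^2Q)$ for any stationary family.

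We have not determined the optimal rate when $\log Q>\sqrt s$, and $\tilde O(s+\log Q)$ may hold for every family. It is also open whether our sample bound allows an approximation factor close to one. The elimination argument uses the fact that the best candidate accounts for nearly all of the residual.

\begin{thebibliography}{GGIMS02}
\bibitem[AKM+19]{AKM} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. STOC, 2019.
\bibitem[BCDH10]{BCDH} R. Baraniuk, V. Cevher, M. Duarte, C. Hegde. Model-based compressive sensing. IEEE Trans. Inform. Theory, 2010.
\bibitem[BLR93]{BLR} M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. J. Comput. System Sci., 1993.
\bibitem[CCSW26]{CCSW} D. Cai, X. Chen, X. Shao, Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977, 2026.
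\bibitem[CKPS16]{CKPS} X. Chen, D. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. FOCS, 2016.
\bibitem[CKSZ17]{CKSZ} V. Cevher, M. Kapralov, J. Scarlett, A. Zandieh. An adaptive sublinear-time block sparse Fourier transform. STOC, 2017.
\bibitem[EMM20]{EMM} T. Erd\'elyi, C. Musco, C. Musco. Fourier sparse leverage scores and approximate kernel learning. NeurIPS, 2020.
\bibitem[Gal67]{Gal} P. Gallagher. The large sieve. Mathematika, 1967.
\bibitem[GGIMS02]{GGIMS} A. Gilbert, S. Guha, P. Indyk, S. Muthukrishnan, M. Strauss. Near-optimal sparse Fourier representations via sampling. STOC, 2002.
\bibitem[HIKP12]{HIKP} H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. STOC, 2012.
\bibitem[HS16]{HS} D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
\bibitem[Lit88]{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
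\bibitem[LM19]{LM} G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. Ann. Statist., 2019.
\bibitem[MM20]{MM} R. Meyer, C. Musco. The statistical cost of robust kernel hyperparameter tuning. NeurIPS, 2020.
\bibitem[Tan19]{Tang} E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC, 2019.
\bibitem[TV06]{TV} T. Tao, V. Vu. Additive Combinatorics. Cambridge University Press, 2006.
\end{thebibliography}

\appendix

\section{Interpolation Guarantees}\label{app:reduction}

\subsection{Covers}

We use Gallagher's approach to the large sieve \cite{Gal}. For a smooth function $G$ on an interval $I$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:gal}
\sup_I|G|^2\le\frac1{|I|}\int_I|G|^2+2\int_I|G||G'|.
\end{equation}

\begin{lemma}\label{lem:sieve}
If $\mu$ gives mass at most $\eps$ to every cell, then $\|\cK_\mu\|\le8\eps$.
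\end{lemma}

\begin{proof}
For a unit vector $x\in L_2[0,1]$, let $G(\xi)=\int_0^1x(t)\e(-\xi(t-\frac12))dt$. By Plancherel, $G$ and $G'$ have $L_2(\mathbb R)$ norms $1$ and at most $\pi$. Summing \eqref{eq:gal} over the cells gives $\langle x,\cK_\mu x\rangle=\int|G|^2\mu\le(1+2\pi)\eps$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:cover}]
Let $H$ index the cells of mass greater than $\eps$. Obtain $\mu'\le\mu$ by scaling each of them down to mass $\eps$ and deleting all other cells. Then $\cK_{\mu'}\preceq\cK_\mu$. Monotonicity of eigenvalues and Lemma~\ref{lem:sieve} give $s_{\mu,\eps}\ge s_{\mu',\eps}\ge\tr(\cK_{\mu'})/(9\eps)=|H|/9$.
\end{proof}

\subsection{Iterating a Weak Learner}

Repeatedly shrinking the residual is standard in sparse recovery; see \cite{CKSZ}. We need a version that knows neither the signal level nor the noise level.

\begin{lemma}\label{lem:iterate}
Suppose the members of $\cM$ have size at most $d$, and $\cM^{(2)}$ has a weak learner of cost $m(\cdot)$. Let $\rho\in(0,1]$ and $\beta\in(0,\frac12]$. For some $L=O(\log\frac d{\rho\beta})$ and any $x\in L_2(\TT)$, we can use $O(d\log\frac1\beta)+L\,m(\beta/L)$ queries to find $g$ such that, with probability $1-3\beta$,
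\[
\|g-x\|\le(5/\eta)\dist(x,\cM)+\rho\|x\|.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\dist(x,\cM)$, attained by $f=\Pi_\Lambda x$. Query $n_0=\lceil4d\ln(1/\beta)\rceil$ uniform points, and let $R_0$ be four times the largest modulus seen. By Markov's inequality, $R_0\le4\sqrt{n_0/\beta}\,\|x\|$ with probability $1-\beta$.

Suppose $x\ne0$ and $\Delta\le\|x\|/2$, and let $G=\{t:|x(t)|\ge\|x\|/4\}$. Since $\|f\|_\infty\le\sqrt d\|f\|$,
\[
\|f\|^2=\langle f,x\rangle\le\|f\|\|x\|\big(\tfrac14+\sqrt{d|G|}\big).
\]
As $\|f\|\ge\frac{\sqrt3}2\|x\|$, we get $|G|\ge1/(4d)$. So, with probability $1-\beta$, either $R_0\ge\|x\|$ or $\|x\|<2\Delta$.

Return zero if $R_0=0$. Otherwise put $g_0=0$ and $R_i=2^{-i}R_0$. In step $i=0,\dots,L-1$, run the weak learner on $(x-g_i)/R_i$ with failure probability $\beta/L$, and call its output $u$. Let $g'$ be a closest function to $g_i+R_iu$ whose spectrum lies in a member of $\cM$. Set $g_{i+1}=g'$ if $\|g'-g_i\|\le2R_i$, and $g_{i+1}=g_i$ otherwise. Return $g_L$. In every case $\|g_L-g_i\|\le4R_i$.

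If $\|x-g_i\|\le R_i$ and $\Delta\le\eta R_i$, the weak learner's assumptions hold. When it succeeds,
\[
\|x-g'\|\le R_i/5+(R_i/5+\Delta)\le R_{i+1},
\]
and $g'$ is accepted. All such calls succeed with probability $1-\beta$.

If $R_0\ge\|x\|$, let $i$ be the first index with $\Delta>\eta R_i$ or $i=L$. Then $\|x-g_L\|\le5R_i\le5\Delta/\eta+5R_L$, and we choose $L$ so that $5R_L\le\rho\|x\|$. If $R_0<\|x\|$, then $\|x-g_L\|\le5\|x\|\le10\Delta$.
\end{proof}

\subsection{Proof of Claim~\ref{clm:reduction}}

\paragraph{Windows.} Let $\phi$ be the convolution of $\one_{[1/8,7/8]}$ with $K$ copies of the uniform density on $[-\frac1{8K},\frac1{8K}]$. Then $0\le\phi\le1$, its support lies in $[0,1]$, and it equals one on $[\frac14,\frac34]$. Also $|\hat\phi(\xi)|\le(4K/(\pi|\xi|))^K$. Hence, for every real $\xi$,
\begin{equation}\label{eq:tail}
\sum_{n\in\ZZ:\,|n-\xi|>4K}|\hat\phi(n-\xi)|^2\le2\pi^{-2K}\sum_{i\ge0}\Big(1+\frac i{4K}\Big)^{-2K}\le10\pi^{-2K}\le\eps .
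\end{equation}
Take the intervals $[2^{-i-2},5\cdot2^{-i-2}]$ for $1\le i\le K$, together with their reflections about $\frac12$. Every point lies in at most six of these $2K$ intervals. Their middle halves tile $[0,1]$, apart from a set of measure $2^{-K}\le\eps$.

For each such interval $I=[t_I,t_I+\lambda]$, regard $x_I(u)=\phi(u)\bar y(t_I+\lambda u)$ as a function on $\TT$. Apply Lemma~\ref{lem:iterate} with model $\cM_\lambda$, $\rho=\sqrt\eps$ and $\beta=1/(60K)$ to obtain $g_I$. All calls succeed with probability $0.9$. Define $y_0(t)=g_I((t-t_I)/\lambda)$ on the middle half of each $I$, and $y_0=0$ elsewhere.

\paragraph{Error.} Fix any $\mu\in\cU$ and $h\in L_2(\mu)$, and write $\cL=\cL(\mu,h)$. Let $H\in\cH$ cover $\mu$. Let $f$ be the part of $\cF_\mu^*h$ that comes from the cells in $H$, and let $z'=\bar y-f$. Lemma~\ref{lem:sieve}, applied to the other cells, gives $\|\cF_\mu^*h-f\|_T^2\le8\eps\|h\|_\mu^2$. Therefore
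\[
\|z'\|_T^2\le16\cL,\qquad\|f\|_\infty\le\int|h|\mu\le\sqrt{\cL/\eps}.
\]
By \eqref{eq:tail} and Minkowski's inequality, the part of $\phi(u)f(t_I+\lambda u)$ with frequencies outside $H^\lambda$ has norm at most $\sqrt\eps\int|h|\mu\le\sqrt\cL$. With $Z_I^2=\frac1{|I|}\int_I|z'|^2$, we obtain
\[
\dist(x_I,\cM_\lambda)\le Z_I+\sqrt\cL,\qquad\rho\|x_I\|\le Z_I+\sqrt\cL .
\]
Thus $\|g_I-x_I\|^2=O(Z_I^2+\cL)$. Adding the contribution of the uncovered set,
\[
\|y_0-\bar y\|_T^2\le\sum_I|I|\cdot O(Z_I^2+\cL)+2\|z'\|_T^2+2\eps\|f\|_\infty^2=O(\cL).
\]
The pair $(\mu,h)$ was arbitrary. So with probability $0.9$ we have $\|y_0-\bar y\|_T\le D$, for a fixed $D=O(\sqrt{\OPT})$.

\paragraph{Confidence.} We use the metric median; see \cite{HS}. Repeat the construction $O(\log(2/\delta))$ times. With probability $1-\delta$, more than half of the outputs are within $D$ of $\bar y$. Choose the output $y_1$ that is the center of the smallest ball containing more than half of the outputs. That ball has radius at most $2D$ and contains a good output, so $\|y_1-\bar y\|_T\le3D$.

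\paragraph{Selecting the kernel.} Let $\cL'$ be the ridge objective with the known function $y_1$ in place of $\bar y$. Return a pair $(\tilde\mu,\tilde g)$ that minimizes $\cL'$ within a factor two. This takes no samples. Since $|\sqrt{\cL'}-\sqrt\cL|\le3D$ for every pair, $\cL(\tilde\mu,\tilde g)=O(\OPT)$. \qed

\section{Weak Learning for Arbitrary Models}\label{app:main}

This appendix proves Theorem~\ref{thm:weak}. Assume $\|r\|\le1$, and fix $\Lambda_*\in\cM$ with $\|r-\Pi_{\Lambda_*}r\|\le\eta$. The algorithm returns zero if it would exceed its query budget or if a step is undefined, so the cost bound holds on every input.

We use the following form of importance sampling, familiar from inner product estimation \cite{Tang}.

\begin{lemma}\label{lem:is}
On a probability space, let $\|x\|_2\le2$, and let $E\ge0$ be a known square-integrable function. One set of $O((1+\|E\|_2^2/\zeta^2)\log(2/\beta'))$ queries to $x$ gives an estimate of $\int x\psi$ for every known $\psi$ with $|\psi|\le E$. Each estimate has error at most $\zeta$ with probability $1-\beta'$.
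\end{lemma}

\begin{proof}
The case $E=0$ is trivial. Otherwise sample from the density $p=E^2/\|E\|_2^2$. The variable $x\psi/p$ has the desired mean and second moment at most $4\|E\|_2^2$. Apply median of means to its real and imaginary parts.
\end{proof}

\subsection{A Random Progression}

For a sufficiently large absolute constant $C_0$, set
\[
\theta=\frac\eta{\sqrt d},\qquad\theta_0=\frac\theta{100},\qquad\ell_0=\Big\lceil8\ln\frac{20d^2Q^2}\beta\Big\rceil,\qquad P=\Big\lceil\Big(\frac{d\ell_0}{\eta\beta}\Big)^{C_0}\Big\rceil .
\]
Note that $\log P=O(\log\frac{d\log Q}\beta)$. Let $\Xi=\{\xi:|\hat r(\xi)|\ge\theta_0\}$, so that $|\Xi|\le\theta_0^{-2}$. A \emph{scale} is a number $N=2^\ell$ with $0\le\ell<\ell_0$.

Draw $a,b\in\TT$ independently and uniformly. Let $r^\flat=r\one\{|r|\le P^{1/4}\}$, and define
\[
x_N(n)=r^\flat(b+(N+n)a),\qquad0\le n<P .
\]
One query to $r$ gives one value of $x_N$. We write $\E_n$ for the average over $0\le n<P$.

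\begin{lemma}\label{lem:events}
With probability $1-\beta/4$, all of the following hold.
\begin{enumerate}
\item[(E1)] If $\xi_1,\dots,\xi_4\in\Xi\cup\Lambda_*$ and $\xi_1+\xi_2\ne\xi_3+\xi_4$, then $|(\xi_1+\xi_2-\xi_3-\xi_4)a|_\TT>P^{-1/2}$. In particular, the points $\xi a$ for $\xi\in\Xi\cup\Lambda_*$ are $P^{-1/2}$-separated.
\item[(E2)] Every arc $I$ of length $2P^{-2}$ has $\sum_{\xi\notin\Xi:\,\xi a\in I}|\hat r(\xi)|^2\le2\theta_0^2$.
\item[(E3)] For distinct $\xi,\xi'\in\bigcup_{\Lambda\in\cM}\Lambda$, the average over scales of $|\e(N\xi a)-\e(N\xi'a)|^2$ is at least $1/2$.
\item[(E4)] If $N$ is zero or a scale, then $\E_n|x_N(n)|^2\le2$, and every $\xi\in\Xi$ satisfies
\[
\big|\E_n\,x_N(n)\e(-n\xi a)-\hat r(\xi)\e(\xi b)\e(N\xi a)\big|\le2P^{-1/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Any nonzero integer multiple of $a$ is uniform. So (E1) fails with probability at most $2(|\Xi|+d)^4P^{-1/2}$.

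For (E2), consider
\[
X=\sum_{\xi\ne\xi'}|\hat r(\xi)|^2|\hat r(\xi')|^2\,\one\{|(\xi-\xi')a|_\TT\le2P^{-2}\}.
\]
Its mean is at most $4P^{-2}$, so $X\le\theta_0^4$ except with probability $4P^{-2}\theta_0^{-4}$. For any arc, the sum $w$ in (E2) satisfies $w^2\le\theta_0^2w+X$. This forces $w\le2\theta_0^2$.

For (E3), the squared distance at scale $2^\ell$ is at least $2$ whenever binary digits $\ell+1$ and $\ell+2$ of $(\xi-\xi')a$ differ. These events are independent and have probability $1/2$. Fewer than a quarter of them occur with probability at most $e^{-\ell_0/8}$, and there are at most $(dQ)^2$ pairs.

For (E4), the points $b+(N+n)a$ are uniform and pairwise independent. For uniform $t$, the variable $|r^\flat(t)|^2$ has mean at most $1$ and variance at most $P^{1/2}$. The variable $r^\flat(t)\e(-\xi t)$ has variance at most $1$, and its mean is within $\|r-r^\flat\|_1\le P^{-1/4}$ of $\hat r(\xi)$. By Chebyshev's inequality, each of the $(\ell_0+1)(|\Xi|+1)$ assertions fails with probability at most $P^{-1/2}$.

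Our choice of parameters bounds each of the four failure probabilities by $\beta/20$.
\end{proof}

From now on, fix $a,b$ satisfying (E1)--(E4). All later sampling uses fresh randomness.

\subsection{Coefficients, Relations and Tests}

\begin{lemma}\label{lem:spectrum}
With $O(d\log P)$ queries and probability $1-\beta/4$, we can find $\alpha_1,\dots,\alpha_J\in\TT$ and $\tilde c_1,\dots,\tilde c_J\in\mathbb C$ with the following property. There are distinct $\xi_1,\dots,\xi_J\in\Xi$, including every $\xi$ with $|\hat r(\xi)|\ge\theta$, such that with $c_j=\hat r(\xi_j)\e(\xi_jb)$,
\[
|\alpha_j-\xi_ja|_\TT\le P^{-2},\qquad|c_j|\ge\theta/5,\qquad|\tilde c_j-c_j|\le\eta|c_j|.
\]
\end{lemma}

The frequencies $\xi_j$ themselves remain unknown to the algorithm.

\begin{proof}
A batch consists of a fresh uniform $t\in\TT$ and $m=\lceil\theta_0^{-2}\rceil$ independent uniform integers $0\le n_i<P^3$. For each $\alpha$ in the grid $P^{-3}\ZZ/\ZZ$, compute
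\[
Z(\alpha)=\frac1m\sum_ir(t+n_ia)\e(-n_i\alpha).
\]
Let $D(u)=P^{-3}\sum_{0\le n<P^3}\e(nu)$, so that $|D(u)|\le\min\{1,1/(2P^3|u|_\TT)\}$. As a function of $t$ in $L_2$,
\[
\E[Z(\alpha)\mid t]=\sum_\xi\hat r(\xi)\e(\xi t)D(\xi a-\alpha).
\]
By (E1), at most one $\xi\in\Xi$ has $|\xi a-\alpha|_\TT\le P^{-2}$. Let $Z_0(\alpha)$ be its term in this sum, or zero if there is none. The modulus $|Z_0(\alpha)|$ does not depend on $t$. By Parseval and (E2),
\[
\E|Z(\alpha)-Z_0(\alpha)|^2\le\frac1m+2\theta_0^2+\frac1{4P^2}\le4\theta_0^2 .
\]
So $|Z-Z_0|\le\theta/10$ with probability $0.96$. Take $O(\log P)$ batches. With probability $1-\beta/8$, the median of $|Z(\alpha)|$ is within $\theta/10$ of $|Z_0(\alpha)|$ at every grid point.

Mark $\alpha$ if this median exceeds $\theta/3$. Each marked point is within $P^{-2}$ of $\xi a$ for some $\xi\in\Xi$ with $|\hat r(\xi)|\ge\theta/5$. Conversely, if $|\hat r(\xi)|\ge\theta$, then the grid point nearest to $\xi a$ is marked, because there $|D|\ge2/\pi$. By (E1), the marked points form clusters of diameter at most $2P^{-2}$, at mutual distance at least $P^{-1/2}/2$. Keep one point $\alpha_j$ from each cluster.

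For $n<P$ we have $|\e(n\alpha_j)-\e(n\xi_ja)|\le2\pi/P$. So (E4) gives, when $N$ is zero or a scale,
\begin{equation}\label{eq:window}
\big|\E_n\,x_N(n)\e(-n\alpha_j)-c_j\e(N\xi_ja)\big|\le3P^{-1/4}.
\end{equation}
To obtain $\tilde c_j$, estimate these averages at $N=0$ by Lemma~\ref{lem:is}, with $E=1$, $\zeta=\eta\theta/10$ and $\beta'=\beta\theta_0^2/8$. The total error is at most $\eta\theta/5\le\eta|c_j|$.
\end{proof}

Assume Lemma~\ref{lem:spectrum} succeeds. Put $\gamma_j=|\tilde c_j|$ and $\Gamma=\sum_j\gamma_j^2$. Then $\gamma_j\ge\theta/6$ and $\Gamma\le(1+\eta)^2\|r\|^2\le2$.

Call $(j,j_1,j_2,j_3)$ a \emph{relation} if $\xi_j=\xi_{j_1}+\xi_{j_2}-\xi_{j_3}$. Indices may repeat, and any three entries determine the fourth. By (E1), a tuple is a relation exactly when
\begin{equation}\label{eq:relation}
|\alpha_j-\alpha_{j_1}-\alpha_{j_2}+\alpha_{j_3}|_\TT\le4P^{-2}.
\end{equation}
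The algorithm therefore knows all relations.

\begin{lemma}\label{lem:test}
Let $N$ be a scale, and let $w\in\mathbb C^J$ have $\|w\|_1\le1$. With probability $1-\beta'$, we can estimate $\sum_jw_j\e(N\xi_ja)$ within $3\eta$ using $O((1+\sum_j|w_j|^2/\gamma_j^2)\log(2/\beta'))$ queries.
\end{lemma}

\begin{proof}
Let $\psi(n)=\sum_j(w_j/\tilde c_j)\e(-n\alpha_j)$. By \eqref{eq:window}, $\E_n\,x_N\psi$ differs from the target by at most
\[
\max_j\big(|c_j/\tilde c_j-1|+3P^{-1/4}/\gamma_j\big)\le2\eta .
\]
For $i\ne j$, separation gives $|\E_n\e(n(\alpha_i-\alpha_j))|\le P^{-1/2}\le1/J$. Hence $\E_n|\psi|^2\le2\sum_j|w_j|^2/\gamma_j^2$. Apply Lemma~\ref{lem:is} with $E=|\psi|$ and $\zeta=\eta$.
\end{proof}

\subsection{Candidates and the Core}

For $\Lambda\in\cM$, let $A_\Lambda$ be the set of indices $j$ for which some $\xi\in\Lambda$ has $|\xi a-\alpha_j|_\TT\le P^{-2}$. Fix one such frequency and call it $\xi_j^\Lambda$. For a set $S$ of indices, define
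\[
g_\Lambda^S(t)=\sum_{j\in S\cap A_\Lambda}\tilde c_j\,\e(\xi_j^\Lambda(t-b)),\qquad g_\Lambda=g_\Lambda^{\{1,\dots,J\}}.
\]
Frequencies attached to different indices are distinct, even across different candidates.

Call $\Lambda$ \emph{admissible} if $\sum_{j\notin A_\Lambda}\gamma_j^2\le2\eta^2$ and the frequencies $\xi_j^\Lambda$ satisfy every relation whose indices all lie in $A_\Lambda$.

By (E1), $A_{\Lambda_*}=\{j:\xi_j\in\Lambda_*\}$ and $\xi_j^{\Lambda_*}=\xi_j$. So $\Lambda_*$ is admissible. The error of $g_{\Lambda_*}$ comes from frequencies outside $\Lambda_*$, unlisted frequencies in $\Lambda_*$, and the coefficient estimates. Thus
\begin{equation}\label{eq:truth}
\|r-g_{\Lambda_*}\|^2\le\eta^2+d\theta^2+\eta^2=3\eta^2 .
\end{equation}
Since $\|r\|-2\eta\le\|g_{\Lambda_*}\|\le\sqrt\Gamma\le(1+\eta)\|r\|$, we also have
\begin{equation}\label{eq:norm}
\big|\Gamma-\|r\|^2\big|\le4\eta .
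\end{equation}

Now let $\cV$ be any nonempty set of admissible candidates, and draw $\Lambda$ uniformly from it. For a function $X$ of $\Lambda$, write $\|X\|_\cV=(\E_\Lambda|X|^2)^{1/2}$ and $\sd(X)=\|X-\E_\Lambda X\|_\cV$. Let
\[
A=\{j:\Pr\nolimits_\Lambda[j\notin A_\Lambda]\le\eta\}.
\]
Averaging the first admissibility condition gives $\sum_{j\notin A}\gamma_j^2\le2\eta$.

For $j\in S\subseteq A$, let $\deg_S(j)$ be the sum of $\gamma_{j_1}\gamma_{j_2}\gamma_{j_3}$ over all relations $(j,j_1,j_2,j_3)\in S^4$. Start from $S=A$. While some $j\in S$ has $\deg_S(j)\le\sqrt d\,\gamma_j$, remove it. The final set $S$ is the \emph{core}, and $U=A\setminus S$.

For $j$ in the core, let $\pi_j$ be the distribution on the triples counted by $\deg_S(j)$, with probabilities proportional to $\gamma_{j_1}\gamma_{j_2}\gamma_{j_3}$. Call a vector $w$ supported on $S$ \emph{cheap} if
\[
\|w\|_1\le1\qquad\text{and}\qquad\sum_i|w_i|^2/\gamma_i^2\le72\sqrt d/\eta^2 .
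\]

\begin{lemma}\label{lem:core}
\textup{(a)} Every $\Lambda\in\cV$ has $\int_\TT|g_\Lambda^U|^4\le8\sqrt d$.

\textup{(b)} Let $j\in S$ and $p\in\{1,2,3\}$. If $|w_i|\le\Pr_{\pi_j}[j_p=i]$ for all $i$, then $w$ is cheap.
\end{lemma}

\begin{proof}
(a) Expand the fourth power. A term has nonzero integral only if $\xi_j^\Lambda=\xi_{j_1}^\Lambda+\xi_{j_2}^\Lambda-\xi_{j_3}^\Lambda$, which implies \eqref{eq:relation}. The integral is therefore at most the sum of $\gamma_j\gamma_{j_1}\gamma_{j_2}\gamma_{j_3}$ over relations in $U^4$.

Charge each such relation to its earliest removed index. The four positions of a relation are symmetric, so the charge to $j$ is at most $4\gamma_j$ times its degree at removal. The total is at most $4\sqrt d\,\Gamma\le8\sqrt d$.

(b) Once $j$ and $j_p=i$ are fixed, each of the other two indices determines the last. By Cauchy--Schwarz,
\[
\Pr\nolimits_{\pi_j}[j_p=i]\le\frac{\gamma_i\Gamma}{\deg_S(j)}\le\frac{2\gamma_i}{\sqrt d\,\gamma_j}.
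\]
Clearly $\|w\|_1\le1$, and hence
\[
\sum_i\frac{|w_i|^2}{\gamma_i^2}\le\max_i\frac2{\sqrt d\,\gamma_i\gamma_j}\le\frac{72}{\sqrt d\,\theta^2}=\frac{72\sqrt d}{\eta^2}.\qedhere
\]
\end{proof}

\subsection{Agreement on Averages Forces Agreement on Frequencies}

Candidate $\Lambda$ predicts the phase
\[
u_j^\Lambda(N)=\begin{cases}\e(N\xi_j^\Lambda a)&j\in A_\Lambda,\\ \e(N\alpha_j)&j\notin A_\Lambda.\end{cases}
\]
The next lemma is the center of the proof. The relations force the spread of these phases to be either tiny or large. Doubling the scale can at most double the spread, so it stays tiny at every scale.

\begin{lemma}\label{lem:consensus}
Suppose $\sd(\sum_iw_iu_i^\Lambda(N))\le7\sqrt\eta$ for every cheap $w$ and every scale $N$. Then some $\Lambda_0\in\cV$ satisfies $\E_\Lambda\|g_\Lambda^S-g_{\Lambda_0}^S\|^2\le4\cdot10^5\eta$.
\end{lemma}

\begin{proof}
Assume $S$ is nonempty, and let $\sigma(N)=\max_{j\in S}\sd(u_j^\Lambda(N))$. We first show that every scale satisfies
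\begin{equation}\label{eq:gap}
\sigma(N)\le67\sqrt\eta+3\sigma(N)^2 .
\end{equation}
Fix $N$ and $j\in S$. Write $u_i=u_i^\Lambda(N)=m_i+v_i$, where $m_i=\E_\Lambda u_i$ has modulus at most one.

Any fixed relation in $S^4$ has all its indices in $A_\Lambda$ with probability at least $1-4\eta$. In that event, admissibility gives $u_j=u_{j_1}u_{j_2}\bar u_{j_3}$. By Minkowski's inequality,
\[
\big\|u_j-\E_{\pi_j}u_{j_1}u_{j_2}\bar u_{j_3}\big\|_\cV\le4\sqrt\eta .
\]
Expand the product as
\[
u_{j_1}u_{j_2}\bar u_{j_3}=m_{j_1}m_{j_2}\bar m_{j_3}+\big(v_{j_1}m_{j_2}\bar m_{j_3}+m_{j_1}v_{j_2}\bar m_{j_3}+m_{j_1}m_{j_2}\bar v_{j_3}\big)+R,
\]
where
\[
R=v_{j_1}v_{j_2}\bar u_{j_3}+v_{j_1}m_{j_2}\bar v_{j_3}+m_{j_1}v_{j_2}\bar v_{j_3},\qquad|R|\le\sum_{p=1}^3|v_{j_p}|^2 .
\]
The first term does not depend on $\Lambda$. After averaging over $\pi_j$, each linear term has the form $\sum_iw_iv_i$ or its conjugate, with $w$ cheap by Lemma~\ref{lem:core}(b). Each therefore has $\|\cdot\|_\cV$-norm at most $7\sqrt\eta$.

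For the remainder, $|u_i|=1$ gives $|v_i|^2=\sd(u_i)^2-2\operatorname{Re}(\bar m_iv_i)$. Its average over $\pi_j$ is again controlled by a cheap vector, so
\[
\big\|\E_{\pi_j}|v_{j_p}|^2\big\|_\cV\le\sigma(N)^2+14\sqrt\eta .
\]
Altogether, $u_j$ is within $(4+21+42)\sqrt\eta+3\sigma(N)^2$ of a constant. This proves \eqref{eq:gap}.

By \eqref{eq:gap}, $\sigma(N)\le1/6$ implies $\sigma(N)\le134\sqrt\eta<1/12$. Every $u_j^\Lambda(1)$ is within $2\pi P^{-2}$ of $\e(\alpha_j)$, so $\sigma(1)\le1/6$. Also $u_j^\Lambda(2N)=u_j^\Lambda(N)^2$, and squaring is $2$-Lipschitz on the unit circle. Since $\sd(X)^2=\frac12\E|X-X'|^2$ for an independent copy $X'$, we get $\sigma(2N)\le2\sigma(N)$. By induction, $\sigma(N)\le134\sqrt\eta$ at every scale.

Draw $\Lambda,\Lambda'$ independently from $\cV$ and fix $j\in S$. The average over scales of $|u_j^\Lambda(N)-u_j^{\Lambda'}(N)|^2$ has expectation at most $2\cdot134^2\eta$. By (E3), it is at least $1/2$ whenever $\xi_j^\Lambda$ and $\xi_j^{\Lambda'}$ are defined and different. So both are defined and equal except with probability $(4\cdot134^2+2)\eta\le10^5\eta$.

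Terms with different indices are orthogonal, and therefore $\E\|g_\Lambda^S-g_{\Lambda'}^S\|^2\le2\Gamma\cdot10^5\eta$. Some value $\Lambda_0$ of $\Lambda'$ does at least as well as this average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

Let $\cV$ initially contain all admissible candidates. We run at most $n_1=\lfloor\eta^{-1}\ln Q\rfloor+1$ rounds, with $\beta'=\beta/(6n_1)$. Each round recomputes the core from the current $\cV$ and takes one of two actions. Deciding which one requires no queries.

\paragraph{Case 1: the hypothesis of Lemma~\ref{lem:consensus} fails.} Take a cheap $w$ and a scale $N$ that violate it. Let $v$ be the estimate from Lemma~\ref{lem:test}, projected onto the unit disc. Define
\[
X_\Lambda=\Big|\sum_iw_iu_i^\Lambda(N)-v\Big|,\qquad Y_\Lambda=3\eta+2\sum_{i\notin A_\Lambda}|w_i|,
\]
and delete every $\Lambda$ with $X_\Lambda>Y_\Lambda$. The predictions of $\Lambda_*$ are exact on $A_{\Lambda_*}$, so it survives with probability $1-\beta'$.

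Let $p$ be the fraction deleted. The sum in $Y_\Lambda$ lies in $[0,1]$, and it has mean at most $\eta$ because $S\subseteq A$. Hence $\|Y\|_\cV\le5\sqrt\eta$. Since $X_\Lambda\le2$,
\[
7\sqrt\eta<\|X\|_\cV\le\|Y\|_\cV+2\sqrt p,
\]
and so $p\ge\eta$.

\paragraph{Case 2: the hypothesis holds.} Find $\Lambda_0$ as in Lemma~\ref{lem:consensus}, and define
\[
g'_\Lambda=g_{\Lambda_0}^S+g_\Lambda^U\,\one\{|g_\Lambda^U|^2\le\sqrt d/\eta\}.
\]
By Lemma~\ref{lem:core}(a), the truncation removes squared norm at most $8\eta$. The indices outside $A$ contribute squared norm at most $2\eta$. Therefore
\[
\big(\E_\Lambda\|g_\Lambda-g'_\Lambda\|^2\big)^{1/2}\le\big(\sqrt{4\cdot10^5}+\sqrt8+\sqrt2\big)\sqrt\eta\le640\sqrt\eta .
\]
By Markov's inequality, $\cV'=\{\Lambda\in\cV:\|g_\Lambda-g'_\Lambda\|\le1000\sqrt\eta\}$ contains at least half of $\cV$.

Every $|g'_\Lambda|$ is bounded by the same envelope $E=|g_{\Lambda_0}^S|+(\sqrt d/\eta)^{1/2}$, and $\|E\|^2=O(\sqrt d)$. Apply Lemma~\ref{lem:is} to $r$ with $\zeta=\eta$, obtaining estimates $v_\Lambda$ of $\int r\,\overline{g'_\Lambda}$ for all $\Lambda\in\cV'$. Give $\Lambda$ the score
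\[
\Gamma-2\operatorname{Re}v_\Lambda+\|g_\Lambda\|^2 .
\]
If $v_\Lambda$ is accurate, then by \eqref{eq:norm} the score is within $6\eta+2000\sqrt\eta\le1/100$ of $\|r-g_\Lambda\|^2$.

A candidate \emph{passes} if its score is at most $1/50$. If at least half of $\cV'$ passes, return $g_\Lambda$ for a uniformly random passing $\Lambda$. Otherwise delete the members of $\cV'$ that fail, which make up at least a quarter of $\cV$.

By \eqref{eq:truth}, $\Lambda_*$ is deleted with probability at most $\beta'$. The expected fraction of inaccurate estimates in $\cV'$ is at most $\beta'$. So the probability of returning a candidate with an inaccurate estimate is at most $2\beta'$. Any other returned candidate has $\|r-g_\Lambda\|^2\le3/100<1/25$.

\paragraph{Accounting.} The setup fails with probability at most $\beta/2$, and the rounds with total probability at most $3n_1\beta'=\beta/2$. Otherwise $\Lambda_*$ always survives, and each round that does not return deletes at least an $\eta$ fraction of $\cV$. Since $(1-\eta)^{n_1}Q<1$, some round returns, and its output is within $1/5$ of $r$.

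The setup uses $O(d\log P)$ queries. Each of the $O(\log Q)$ rounds uses $O(\sqrt d\log(1/\beta'))=O(\sqrt d\log P)$ queries. \qed

\section{Spectral Mixture Bounds}\label{app:sm}

\begin{importedtheorem}[Theorem 1 of \cite{LM}]\label{imp}
There is an absolute constant $C_1$ such that, for $\beta\in(0,1)$ and $n\ge C_1\log(2/\beta)$, some estimator has the following guarantee. Given $n$ independent copies of a random vector $X\in\mathbb R^D$ with covariance $\Sigma$, it returns $\tilde X$ such that, with probability $1-\beta$,
\[
\|\tilde X-\E X\|_2^2\le C_1\,\frac{\tr\Sigma+\|\Sigma\|\log(2/\beta)}n .
\]
\end{importedtheorem}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Split $\TT$ into $B$ equal arcs $I_1,\dots,I_B$. Let $g$ have unit norm and spectrum in one block. After a modulation, $\|g'\|\le\pi B$, so \eqref{eq:gal} gives
\begin{equation}\label{eq:blocksieve}
\frac1B\sum_i\sup_{I_i}|g|^2\le8 .
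\end{equation}

\emph{Finding the energy.} Put $\kappa=128q/\eta^2$. Let $e_i$ be the mean of $|r|^2$ on $I_i$, so that $\sum_ie_i\le B$. Let $F_i(\lambda)$ be the mean of $\min\{|r|^2/\lambda,\kappa\}$ on $I_i$, where $\lambda$ ranges over powers of two in $[1,4B]$.

Take $O(\kappa\log(B/\beta))$ uniform samples from each arc. By Chernoff bounds, with probability $1-\beta/2$ the following holds for all $i$ and $\lambda$: the empirical version of $F_i(\lambda)$ is at most $1$ if $F_i(\lambda)\le1/2$, and exceeds $1$ if $F_i(\lambda)>2$.

Let $\lambda_i$ be the smallest $\lambda$ with empirical value at most $1$. Then $F_i(\lambda_i)\le2$ and $\lambda_i\le\max\{1,4e_i\}$, so $\bar\lambda=\frac1B\sum_i\lambda_i\le5$.

On $I_i$, set $r^\flat=r\one\{|r|^2\le\kappa\lambda_i\}$. The mean of $|r^\flat|^2$ on $I_i$ is at most $2\lambda_i$, and $r^\flat\ne r$ on at most a $2/\kappa$ fraction of $I_i$. By Cauchy--Schwarz and \eqref{eq:blocksieve}, $|\langle g,r-r^\flat\rangle|^2\le16/\kappa$. So the projection of $r-r^\flat$ onto any block has squared norm at most $16/\kappa$.

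\emph{Estimating every block.} Draw $t$ from the density $p$ that equals $\lambda_i/\bar\lambda$ on $I_i$. For a block, form the vector with entries $r^\flat(t)\e(-\xi t)/p(t)$, where $\xi$ ranges over the block. Its mean lists the Fourier coefficients of $r^\flat$ there. By \eqref{eq:blocksieve},
\[
\int\frac{|r^\flat|^2|g|^2}p\le16\bar\lambda\le80 .
\]
As a vector in $\mathbb R^{2B}$, it thus has $\|\Sigma\|\le80$ and $\tr\Sigma\le160B$.

Apply Imported Theorem~\ref{imp} to every block with failure probability $\beta/(2N)$, sharing the same $O(\kappa(B+\log(N/\beta)))$ samples. This gives squared error at most $16/\kappa$ on each block. The estimates define a function $\tilde r$ such that $\tilde r-r$ has squared norm at most $64/\kappa$ on each block.

\emph{Selecting blocks.} Let $\Lambda$ be the union of the $\min\{q,N\}$ blocks on which $\tilde r$ is largest, and return $\Pi_\Lambda\tilde r$. Let $f=\Pi_{\Lambda_*}r$ attain $\dist(r,\cM)\le\eta$, and put $\Omega=\Lambda\cup\Lambda_*$. Then $\|\Pi_\Omega(\tilde r-r)\|^2\le128q/\kappa=\eta^2$, so $\|\Pi_\Omega\tilde r-f\|\le2\eta$. The output is a best $q$-block approximation of $\Pi_\Omega\tilde r$. It is therefore within $4\eta$ of $f$, and within $5\eta$ of $r$.
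\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As in \cite{CKSZ}, we hide a modulated pulse at a random time. Let $\sigma^2=1/(100C)$ and $B=\lfloor\sigma^2s\rfloor\ge1$, so that $\eps\le\sigma^2/B$.

The Fourier transform of $\varphi(t)=\max\{0,1-2B|t|\}$ is a bounded PDF. For $j=1,\dots,Q$, let $\mu_j(\xi)=\hat\varphi(\xi-2Bj)$. Each has statistical dimension at most $1/\eps=s$. Split $[0,1]$ into $B$ equal windows with centers $t_i$, and let
\[
y_{ij}(t)=\e(2Bj(t-t_i))\,\varphi(t-t_i).
\]
This signal is supported in window $i$ and has squared norm $1/(3B)$. It equals $\cF_{\mu_j}^*h$ for $h(\xi)=\e(-\xi t_i)$, so its energy is at most one. For $j\ne j'$, integration by parts gives $|\langle y_{ij},y_{ij'}\rangle|\le1/(2\pi B)$. Hence $\|y_{ij}-y_{ij'}\|_T^2\ge1/(3B)$.

\emph{The dependence on $Q$.} Draw $i$ and $j$ uniformly and set $y=y_{ij}$. Cut window $i$ into many equal pieces. On each piece, let $\bar y$ equal the value of $y$ at its center plus an independent complex Gaussian of variance $\sigma^2$. Let $\bar y=0$ outside the window. For fine enough pieces, $z=\bar y-y$ has $\|z\|_T^2\le2\sigma^2/B$ with probability $0.99$.

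In that event, \eqref{eq:goal} gives squared error at most $3C\sigma^2/B<1/(12B)$, which determines $j$ given $i$. This happens with probability at least $0.89$. By Fano's inequality, the observations carry at least $\frac13\ln Q$ nats about $j$, conditionally on $i$ and the algorithm's randomness.

Compare the observations with those obtained when $y$ is replaced by zero. A query to a new piece of window $i$ adds at most $1/\sigma^2$ to the KL divergence, and any other query adds nothing. The average of this divergence bounds the mutual information. So the expected number of queries in window $i$ is at least $\frac13\sigma^2\ln Q$.

For an algorithm using $n$ samples, that expectation is at most $n$. For a non-adaptive algorithm it is at most $n/B$, which gives $n=\Omega(s\log Q)$.

\emph{The dependence on $s$.} Let $z=0$ and $y=\sum_i\chi_iy_{i1}$, with independent uniform signs $\chi_i$. Since $\varphi(t_i-t_{i'})=0$ for $i\ne i'$, the energy of $y$ is at most $B$. So \eqref{eq:goal} allows squared error at most $C\sigma^2=1/100$.

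Round $\tilde y$ to the nearer sign in each window. Each wrong sign costs squared error at least $1/(3B)$, so success leaves at most $0.03B$ wrong signs. If $n\le B/2$, at least $B/2$ signs are never observed. By symmetry, at least $B/4$ signs are then wrong with probability at least $1/2$. Hence $n>B/2=\Omega(s)$.
\end{proof}

\end{document}
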